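# Remember Every Decision: The Rate–Distortion Frontier of Agent Memory Written Before the Query

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent writes its memory before it knows what it will be asked. We determine how much it must store to protect all later decisions, for every distribution of history embeddings and with constants independent of the dimension.

Let $W(R)$ be the largest correlation between the embedding and a standard Gaussian vector with which it shares $R$ nats. The optimal decision distortion at rate $R$ is $\sqrt{2R}\,W'(R)$, up to a factor $1-\eta$ in rate and $4/\eta$ in distortion. It is achieved by an inner-product router with random Gaussian keys, built without queries or rewards.

We then determine how much can be saved by remembering decisions instead of descriptions. For Euclidean embeddings the saving is at most half of the bits, and this is sharp. For beliefs over hidden states it can be exponential: $K$ slots can protect every bounded decision to within $\epsilon$ while any coarse description needs $K^{\Omega(\epsilon)}$ bits. The order of this exponent is optimal.

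## 1 Introduction

Language agents accumulate more history than they can consult, so they must decide what to forget. Zou et al. [1] argue that this choice should be judged by the loss in decision quality, rather than by how accurately the past can be reconstructed. They define a memory–distortion frontier, bound it by covering and packing numbers, and show that computing its worst-case form is NP-hard.

Their frontier concerns one query, and their encoder sees both that query and the full history. A memory that replaces the history has neither advantage. It must serve whichever query arrives later. At zero distortion this removes any benefit over description, because a statistic that is sufficient for all decisions determines the posterior [6]. The interesting case is positive distortion in high dimension, where worst-case quantization bounds say little about a particular source.

We answer three questions about this case.

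- **How much must be remembered? — A formula for every source.** The frontier is given by the derivative of a Gaussian transport problem (Theorem 3). No smoothness, convexity or dimension assumption is needed.

- **Which memory achieves it? — Random keys with fitted biases.** The encoder sends a history to the slot whose Gaussian key has the largest biased inner product with it. A variant is competitive with the best query-aware $K$-slot memories at their hardest query (Theorem 4).

- **How much cheaper are decisions than descriptions? — It depends on the geometry.** The largest ratio is two for Euclidean embeddings (Theorem 5). For beliefs the gap can be exponential, and we find the order of its exponent (Theorem 6).

## 2 Related Work

**Rate–distortion views of agent memory.** We use the decision distortion of [1]. Shen and Li [2] measure the regret of committing to a memory at write time. Colaco and Lahjouji [3] discuss the gap between query-aware and query-agnostic compression. Guo and Guo [4] prove converses for keyed state tracking, and Ren [5] shows that entropy does not determine task-specific memory. We know of no earlier source-by-source description of the frontier over all queries.

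**Comparison of experiments.** The link between preserving all decisions and simulating the original observation is due to Blackwell [6] and Le Cam [7]. Its vector form is weak transport duality [8, 9]. Theorems 1 and 2 adapt these ideas and serve as our tools. The rounding in Theorem 2 parallels Lin and Vitter [10].

**Quantization in fixed dimension.** A single decision problem in $\mathbb R^n$ can be quantized with loss $O_n(K^{-2/n})$, against $K^{-1/n}$ for reconstruction. This follows from Dudley's theorem [11]. Shape-sensitive bounds appear in [12], and the same power law for mutual information appears in [13]. These are worst-case statements, and they suggest a factor of two. We show that no Euclidean source can exceed that factor.

**Gaussian transport.** The function $W$ is the information-constrained transport value of [14]. Liu [15] compares it with a rate–distortion integral, and [16] compares it with integrated mean-square error. Those works concern descriptive distortion. Our Lemma 2 is a comparison of the same kind, derived from the reverse log-Sobolev inequality [17, 18]. The main new point here is that the optimal coupling is itself a near-optimal memory for all decisions.

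## 3 Problem Setup and Fundamental Limits

We first define the two kinds of distortion. We then express safe forgetting through a single coupling, which removes the quantifier over queries. Logarithms are natural unless bits are mentioned.

### 3.1 Write-time decision model

A history is represented by a vector $X$ with law $p$ and finite support $\mathcal X\subset\mathbb R^n$. A *query* $q$ is a finite set of actions with mean rewards
$$r_q(x,a)=\langle v_a,x\rangle+c_a .$$
Write $f_q(x)=\max_a r_q(x,a)$, and let $a^\star(x)$ be an optimal action.

The norm is the Euclidean norm $|\cdot|$ unless stated otherwise. For a general norm $\|\cdot\|$, a *unit query* is one with $\|v_a\|_*\le1$ for all $a$. For example, let $X$ be a belief over hidden states, with the total variation norm. Then every decision problem with rewards in $[0,1]$ is a unit query.

A *memory* is a random variable $M$ generated from $X$ without reference to the query. Any public random seed is counted as part of $M$. The *rate* of $M$ is $I(X;M)$, so a memory with $K$ slots has rate at most $\log K$.

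### 3.2 Decision distortion and descriptive distortion

The best decision rule based on $M$ loses
$$d_q(M)=\mathbb E f_q(X)-\mathbb E f_q(\mathbb E[X\mid M]).$$
This loss scales with the rewards. We normalize it by the sensitivity $\sigma(q)=(\mathbb E|v_{a^\star(X)}|^2)^{1/2}$, breaking ties to minimize it. Let $D(M)$ be the least $\epsilon\ge0$ such that $d_q(M)\le\epsilon\,\sigma(q)$ for every query. The two frontiers are
$$D_{\rm dec}(R)=\inf_{I(X;M)\le R}D(M),\qquad 
D_{\rm desc}(R)=\inf_{I(X;M)\le R}\big(\mathbb E|X-\mathbb E[X\mid M]|^2\big)^{1/2}.$$

For hard slot budgets and general norms we use
$$\epsilon^\star(K)=\sup_{q\ \text{unit}}\ \min_{g:\mathcal X\to[K]}d_q(g(X)),\qquad 
R_{\rm desc}(\delta)=\inf_{\mathbb E\|X-\hat X\|\le\delta}I(X;\hat X).$$
The inner minimum is the query-aware average-distortion frontier of [1]. The function $R_{\rm desc}$ is Shannon's rate–distortion function.

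### 3.3 The forgetting boundary for all queries

A *surrogate* is a random variable $Y$, coupled with $X$, that also has law $p$. It is *generated from $M$* if $Y$ and $X$ are independent given $M$. Its *bias* is
$$b(y)=\mathbb E[X\mid Y=y]-y .$$

Suppose the agent treats $Y$ as its history and plays $a^\star(Y)$. Since $\mathbb Ef_q(X)=\mathbb Ef_q(Y)$, it loses
$$\mathbb E\big[r_q(Y,a^\star(Y))-r_q(X,a^\star(Y))\big]=-\mathbb E\langle v_{a^\star(Y)},b(Y)\rangle .\tag{1}$$
The surrogate may therefore be far from the true history, provided that its bias is small.

**Theorem 1 (Forgetting boundary).** *Let $\beta(M)$ be the minimum of $(\mathbb E|b(Y)|^2)^{1/2}$ over surrogates generated from $M$. Then*
$$\tfrac12\beta(M)\le D(M)\le\beta(M).$$

The proof is in Appendix B.1.

### 3.4 Hard slot budgets

The *width* of a surrogate is $\sum_y\max_x P(y\mid x)$. Let $\beta_K$ be the minimum of $\mathbb E\|b(Y)\|$ over surrogates of width at most $K$. This is a convex program in $|\mathcal X|^2$ variables.

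**Theorem 2 (Removing the query from the encoder).** *In any norm, $\beta_K\le\epsilon^\star(K)$. If $\operatorname{diam}\mathcal X\le1$ and $\delta\in(0,1)$, there is one randomized encoder with $\lceil K\log(1/\delta)\rceil$ slots that loses at most $\beta_K+2\delta$ on every unit query.*

Access to the full history can also be removed.

**Corollary 1 (Online updates).** *Consider a finite hidden Markov model with states $\theta_t$ and observations $O_t$. Suppose that the belief at each time has $\epsilon^\star(K)\le\epsilon$ in total variation. Then there is a randomized memory $M_t=g_t(M_{t-1},O_t)$ with $\lceil K\log(1/\delta)\rceil$ slots that loses at most $t(\epsilon+\delta)$ on every decision about $\theta_t$ with rewards in $[0,1]$.*

Both proofs are in Appendix B.2.

## 4 Optimal Memory with Gaussian Keys

Theorem 1 asks for a surrogate with small bias and little information. One rule produces such a surrogate for every source:

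> *Make the stored vector exactly Gaussian, and correlate it with the history as strongly as the budget allows.*

### 4.1 Gaussian encoding

Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$, and define
$$W(R)=\max\{\mathbb E\langle X,U\rangle:\ U\sim\gamma,\ I(X;U)\le R\}.$$

For $s>0$, the *Gaussian memory* $U_s$ has the following density given $X=x$:
$$\pi_x(u)=\gamma(u)\,e^{s\langle u,x\rangle-F_x-\psi(u)},\qquad 
\psi(u)=\log\sum_x p(x)\,e^{s\langle u,x\rangle-F_x}.\tag{2}$$
The numbers $F_x$ make each $\pi_x$ a probability density. They are found by minimizing a smooth convex function (Lemma 1). Write
$$R_s=I(X;U_s),\qquad m_x=\mathbb E[U_s\mid X=x],\qquad\kappa_s=\mathbb E|m_X|^2 .$$

### 4.2 Optimality guarantees

**Theorem 3 (The decision frontier).** *Let $X$ be any finitely supported source in Euclidean space.*

1. *For every $s>0$, we have $\kappa_s\le\min\{n,2R_s\}$ and $D(U_s)\le\sqrt{\kappa_s}/s$. Every memory $M$ satisfies*
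$$I(X;M)\ \ge\ R_s-2s\sqrt{\kappa_s}\,D(M).$$

2. *The function $W$ is differentiable on $(0,H(X))$. For $R$ in this interval and $\eta\in(0,1)$,*
$$\boxed{\;D_{\rm dec}(R)\ \le\ \sqrt{2R}\,W'(R)\ \le\ \frac4\eta\,D_{\rm dec}\big((1-\eta)R\big).\;}$$
*The Gaussian memory of rate $R$ achieves the first bound.*

Both bounds come from the vectors $m_x$. A posterior sample given $U_s$ is a surrogate with bias exactly $-m_y/s$. Conversely, a low-bias surrogate from any other memory can be fed into the Gaussian encoder. This keeps almost all of the correlation with $X$, so it must use almost as much information. The proof is in Appendix C.2.

**Proposition 1 (A covariance bound).** *If $X$ has covariance $\Sigma_X$, then $R_s\le\frac12\log\det(I+s\Sigma_X^{1/2})$.*

For instance, $\Sigma_X\preceq I$ implies $D_{\rm dec}(R)\le\sqrt n/(e^{2R/n}-1)$. This recovers the classical exponent $2/n$ for all queries at once.

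Gaussian memory remains competitive when the comparator sees the query and is tested only on unit queries.

**Theorem 4 (Competing with query-aware slots).** *Let $\operatorname{diam}\mathcal X\le1$ in Euclidean space. Let $\epsilon,\eta\in(0,1)$ with $\epsilon^\star(K)\le\epsilon$. There is a map $\phi:\mathcal X\to\mathbb R^n$, found by convex minimization, such that the Gaussian memory of $\phi(X)$ has rate at most*
$$\log K+\tfrac\eta2\log(K/\epsilon)$$
*and loses at most $16\epsilon/\eta$ on every unit query about $X$.*

The proofs are in Appendices C.3 and C.4.

**From the channel to a slot router.** Draw independent keys $u_1,u_2,\dots\sim\gamma$ and the arrival times $\tau_1<\tau_2<\cdots$ of a unit-rate Poisson process. Store only the index
$$J(x)=\arg\max_j\ \big\{s\langle u_j,x\rangle-\psi(u_j)-\log\tau_j\big\}.$$
By Fact 3 in Appendix A, the key $u_{J(x)}$ has law $\pi_x$. The router therefore inherits the distortion bound of $U_s$. With $R_s$ measured in bits, its index has entropy at most $R_s+\log_2(R_s+1)+4$ bits. The keys are independent of the data, and only their biases are fitted.

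## 5 Decisions versus Descriptions

### 5.1 Embeddings: a factor of two

**Theorem 5.** *Let $X$ be any finitely supported source in Euclidean space.*

1. *For $0<R<H(X)$ and $\eta\in(0,1)$,*
$$D_{\rm dec}(R)\le D_{\rm desc}(R),\qquad D_{\rm desc}(2R)\le\frac4\eta\,D_{\rm dec}\big((1-\eta)R\big).$$

2. *Under the hypotheses of Theorem 4,*
$$R_{\rm desc}(13\epsilon/\eta)\le2\log K+\eta\log(K/\epsilon).$$

*The factor $2$ cannot be lowered in either statement.*

So whenever $k$ bits protect all decisions, about $2k$ bits describe the embedding to comparable accuracy. The proof is in Appendix D.1.

### 5.2 Beliefs: an exponential gap

**Theorem 6.**

1. *Let $\epsilon=1/m$ and $K=B^m$, where $m\ge1$ is an integer and $B\ge4$ is even. There is a distribution of beliefs, and one deterministic $K$-slot memory, such that the memory loses at most $\epsilon$ on every unit query. Yet, in total variation,*
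$$R_{\rm desc}(1/8)\ge K^{\epsilon}/16 .$$

2. *In any norm, suppose that $\operatorname{diam}\mathcal X\le1$, $K\ge2$ and $\epsilon^\star(K)\le\epsilon$. Then for $0<8\epsilon\le\delta\le1$,*
$$R_{\rm desc}(\delta)\le12\,\delta^{-2}\,K^{16\epsilon/\delta^2}\log K .$$

At constant descriptive accuracy, a $k$-bit decision memory thus guarantees a description of $O(k)\,2^{O(\epsilon k)}$ bits. For some sources, $\Omega(2^{\epsilon k})$ bits are required. The proof is in Appendix D.2.

## 6 Conclusion

A memory protects all decisions when it can generate a plausible history with small bias. For Euclidean embeddings, Gaussian keys do this at a near-optimal rate for every source. The saving over description is then at most a factor of two. Larger savings require either a restricted family of queries or a different geometry. In the geometry of beliefs they can be exponential, with no knowledge of the query.

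## Appendix A. Additional Preliminaries

We use the minimax theorem, Kantorovich duality and the following facts. Differential entropy is denoted by $h$, and $G$ is a standard Gaussian vector.

**Fact 1.** A density $\pi$ with mean $m$ satisfies $|m|^2\le2\,\mathrm{KL}(\pi\|\gamma)$. This is the Donsker–Varadhan inequality with test function $\langle m,\cdot\rangle$.

**Fact 2.** Let $\pi=e^{-V}$ be a smooth probability density with bounded Hessian $\nabla^2V\succeq I$. Then
$$\tfrac12\int\log\det\nabla^2V\,d\pi\ \le\ h(\gamma)-h(\pi)\ \le\ \tfrac12\log\det\int\nabla^2V\,d\pi .$$
The first inequality is due to [17]; see [18, Theorem 1]. The second is Stam's entropy–Fisher information inequality [19], applied in coordinates where the Fisher matrix $\int\nabla^2V\,d\pi$ is the identity.

**Fact 3** ([20, Theorem 1 and its proof]). Let $U$ have marginal density $\gamma$ and conditional densities $\pi_x$. Take $u_j$ and $\tau_j$ as in Section 4.2, and let $J=\arg\min_j\tau_j\gamma(u_j)/\pi_X(u_j)$. Then $(X,u_J)$ has the law of $(X,U)$. In bits, $H(J)\le I(X;U)+\log_2(I(X;U)+1)+4$.

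## Appendix B. Proofs for the Forgetting Boundary

### B.1 Proof of Theorem 1

Equation (1) and Cauchy–Schwarz give $D(M)\le\beta(M)$.

For the other direction, write $\bar X=\mathbb E[X\mid M]$. The kernels that generate surrogates from $M$ form a weak-* compact convex set, on which $b$ is affine and continuous. Hence a minimizing surrogate $Y$ exists. Put $v_y=-b(y)$ and $\beta=\beta(M)$.

First-order optimality says that $Y$ maximizes $\mathbb E\langle v_{Y'},\bar X\rangle$ over all surrogates $Y'$ generated from $M$. This is an optimal transport problem between the law of $\bar X$ and $p$. By duality there are affine functions $\ell_y=\langle v_y,\cdot\rangle+c_y$ such that
$$\ell_Y(\bar X)=\max_z\ell_z(\bar X)\quad\text{almost surely}.$$
Average this over the event $Y=y$. Since $\mathbb E[\bar X\mid Y=y]=y-v_y$, we get $(\ell_y-\ell_z)(y-v_y)\ge0$ for all $z$.

Define a query with action set $\mathcal X$ by $r_q(x,y)=\ell_y(x)-\frac12|v_y|^2$. Then
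$$r_q(y,y)-r_q(y,z)=(\ell_y-\ell_z)(y-v_y)+\tfrac12|v_y-v_z|^2\ge0 .$$
So action $y$ is optimal at history $y$, and $\sigma(q)\le\beta$. Moreover,
$$\mathbb Ef_q(X)=\mathbb E\ell_Y(Y)-\tfrac12\beta^2,\qquad
\mathbb Ef_q(\bar X)\le\mathbb E\ell_Y(\bar X)=\mathbb E\ell_Y(Y)-\beta^2 .$$
Thus $d_q(M)\ge\beta^2/2$, which gives $D(M)\ge\beta/2$. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

**The inequality $\beta_K\le\epsilon^\star(K)$.** Let $\mathcal P$ be the compact convex set of channels from $\mathcal X$ to $\mathcal X$ of width at most $K$, with no constraint on the output law. For affine functions $\ell_y=\langle v_y,\cdot\rangle+c_y$ with $\|v_y\|_*\le1$, consider the payoff
$$\mathbb E[\ell_X(X)-\ell_Y(X)].$$
It is affine in the channel and affine in $(v,c)$.

Each $(v,c)$ defines a unit query $q$ with $\ell_x(x)\le f_q(x)$. Its best $K$-slot policy is a deterministic channel with at most $K$ outputs. This channel lies in $\mathcal P$ and has payoff at most $\epsilon^\star(K)$. By the minimax theorem, a single channel in $\mathcal P$ has payoff at most $\epsilon^\star(K)$ for all $(v,c)$.

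Because $c$ is unrestricted, this channel must have output law $p$. Its payoff is then $-\mathbb E\langle v_Y,b(Y)\rangle$. Maximizing over $v$ gives $\mathbb E\|b(Y)\|\le\epsilon^\star(K)$.

**The encoder.** Take a surrogate attaining $\beta_K$. Put $w_y=\max_xP(y\mid x)$ and $w=\sum_yw_y\le K$. For later use, note that
$$I(X;Y)\le\mathbb E\log\frac{P(Y\mid X)}{w_Y/w}\le\log K.\tag{3}$$

Draw a public list of $\lceil K\log(1/\delta)\rceil$ independent samples from the law $w_y/w$. Given $x$, scan the list and accept an entry $y$ with probability $P(y\mid x)/w_y$. Store the first accepted index, or index 1 if none is accepted.

Each trial succeeds with probability $1/w$, whatever $x$ is. Failure is therefore independent of $X$ and has probability at most $\delta$. On success the entry has law $P(\cdot\mid x)$, and (1) bounds the loss by $\beta_K$. On failure the agent plays an action that is optimal at some history, and loses at most $2\operatorname{diam}\mathcal X\le2$. ∎

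**Online updates.** Let $H_t=(O_1,\dots,O_t)$. At each time use a fresh list, and replace each listed belief $y$ by a history drawn conditionally on having belief $y$. The encoder then defines a channel $C_t$ from histories to histories. Define it arbitrarily on histories of probability zero.

On success, the law of $\theta_t$ given an output history with belief $y$ is $y+b(y)$. So the law of $(\theta_t,C_t(H_t))$ is within total variation $\epsilon+\delta$ of the law of $(\theta_t,H_t)$.

Maintain $\tilde H_t=C_t(\tilde H_{t-1},O_t)$ by storing its index in the list. Data processing and the triangle inequality show, by induction, that $(\theta_t,\tilde H_t)$ is within total variation $t(\epsilon+\delta)$ of $(\theta_t,H_t)$. The agent plays the optimal action for $\tilde H_t$. ∎

## Appendix C. Gaussian Memory: Construction and Analysis

### C.1 Two lemmas

Fix $s>0$ and any map $\phi:\mathcal X\to\mathbb R^n$. Replace $\langle u,x\rangle$ by $\langle u,\phi(x)\rangle$ in (2). Write $U$ for the resulting memory, $R$ for its rate and $m_x$ for its conditional means. Let $\Sigma(u)=\operatorname{Cov}(\phi(X)\mid U=u)$.

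**Lemma 1.** *There are numbers $F_x$ that make every $\pi_x$ a probability density. For these, $U\sim\gamma$, and the following hold.*

1. *Every coupling of $X$ with $U'\sim\gamma$ satisfies*
$$I(X;U')-s\,\mathbb E\langle\phi(X),U'\rangle\ \ge\ R-s\,\mathbb E\langle\phi(X),U\rangle ,$$
*with equality only if $(X,U')$ has the law of $(X,U)$.*

2. *If $Y$ is a fresh posterior sample of $X$ given $U$, then*
$$\mathbb E[\phi(X)\mid Y=y]=\phi(y)-m_y/s.$$

3. *For any surrogate $Y$, the quantity $A=\mathbb E\langle\phi(X),m_X-m_Y\rangle$ satisfies $A\ge0$ and $I(X;Y)\ge R-sA$.*

*Proof.* Consider
$$\Phi(F,\phi)=\sum_xp(x)F_x+\mathbb E\psi(G).$$
This function is smooth, jointly convex, and unchanged when a constant is added to $F$. On the hyperplane $\sum_xp(x)F_x=0$ it is strictly convex in $F$. On that hyperplane Jensen's inequality gives
$$\Phi\ge\log\sum_xp(x)e^{-F_x},\tag{4}$$
and the right side is nonnegative and coercive. So a unique normalized minimizer $F$ exists. Its stationarity equations are $\int\pi_x=1$.

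The definition of $\psi$ gives $\sum_xp(x)\pi_x=\gamma$. Differentiating $\psi$ gives
$$\nabla\psi(u)=s\,\mathbb E[\phi(X)\mid U=u],\qquad\nabla^2\psi(u)=s^2\Sigma(u).\tag{5}$$

For part 1, the relative entropy of the law of $(X,U')$ with respect to that of $(X,U)$ equals
$$I(X;U')-s\,\mathbb E\langle\phi(X),U'\rangle+\Phi.$$
It is nonnegative, and it vanishes exactly when the two laws agree.

For part 2, the score $\nabla\log\pi_y(u)=-u+s\phi(y)-\nabla\psi(u)$ has mean zero under $\pi_y$. Given $Y=y$, the vector $U$ has law $\pi_y$. By (5),
$$s\,\mathbb E[\phi(X)\mid Y=y]=\int\nabla\psi\,d\pi_y=s\phi(y)-m_y .$$

For part 3, compute
$$\mathrm{KL}(\pi_y\|\pi_x)=s\langle m_y,\phi(y)-\phi(x)\rangle-F_y+F_x.$$
Since $X$ and $Y$ have the same law, $\mathbb E\,\mathrm{KL}(\pi_Y\|\pi_X)=sA$. Hence $A\ge0$.

Now draw $U'$ from $\pi_Y$, independently of $X$ given $Y$. Then $U'\sim\gamma$ and $\mathbb E\langle\phi(X),U'\rangle=\mathbb E\langle\phi(X),m_Y\rangle$. Data processing and part 1 give $I(X;Y)\ge I(X;U')\ge R-sA$. ∎

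**Lemma 2.** *Let $Z=s\phi(X)+G$, with $G$ independent of $(X,U)$. Then*
$$I(X;U,Z)\le2R,\qquad\mathbb E\big|\phi(X)-\mathbb E[\phi(X)\mid U,Z]\big|^2\le2R/s^2 .$$

*Proof.* By (5), the Hessian of $-\log\pi_x$ is $I+s^2\Sigma(u)$, which does not depend on $x$. Average the first inequality of Fact 2 over $x$ to get
$$\tfrac12\,\mathbb E\log\det(I+s^2\Sigma(U))\le h(U)-h(U\mid X)=R.\tag{6}$$

Given $U$, the vector $Z$ has covariance $I+s^2\Sigma(U)$. Gaussians maximize entropy at fixed covariance, so $I(X;Z\mid U)$ is at most the left side of (6). The chain rule proves the first claim.

Given $U$, the best affine estimate of $\phi(X)$ from $Z$ has mean-square error $\operatorname{tr}[\Sigma(I+s^2\Sigma)^{-1}]$. Since $t/(1+t)\le\log(1+t)$, this is at most $s^{-2}\log\det(I+s^2\Sigma)$. Applying (6) proves the second claim. ∎

### C.2 Proof of Theorem 3

Take $\phi$ to be the identity.

**Part 1.** Jensen's inequality gives $\kappa_s\le n$, and Fact 1 gives $\kappa_s\le2R_s$. By Lemma 1(2), a posterior sample given $U_s$ has bias $-m_y/s$. Theorem 1 then gives $D(U_s)\le\sqrt{\kappa_s}/s$.

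Let $M$ be any memory. Theorem 1 provides a surrogate $Y$, generated from $M$, whose root-mean-square bias is at most $2D(M)$. For this surrogate,
$$A=\mathbb E\langle Y-X,m_Y\rangle=-\mathbb E\langle b(Y),m_Y\rangle\le2D(M)\sqrt{\kappa_s}.$$
Lemma 1(3) and the inequality $I(X;M)\ge I(X;Y)$ complete part 1.

**Every rate in $(0,H(X))$ occurs.** The normalized minimizer $F$ is unique, and (4) bounds it locally uniformly in $s$. So $F$ and $R_s$ are continuous in $s$.

Gaussian integration by parts and (5) give
$$\mathbb E[XU_s^{\mathsf T}]=s\,\mathbb E\Sigma(U_s).\tag{7}$$
The trace of the left side is at most $c=(n\,\mathbb E|X|^2)^{1/2}$.

Lemma 1(1), with $U'$ independent of $X$, gives $R_s\le sc$. Thus $R_s\to0$ as $s\to0$. By (7), $\mathbb E\operatorname{tr}\Sigma(U_s)\le c/s$. Since $\mathcal X$ is finite, $X$ can be decoded from $U_s$ with vanishing error as $s\to\infty$. Fano's inequality gives $R_s\to H(X)$.

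**The derivative.** Choose $s$ with $R_s=R$. The function $W$ is concave, because mutual information is convex on couplings with fixed marginals. By Lemma 1(1), $U_s$ attains $W(R)$, and $1/s$ is a supergradient of $W$ at $R$.

Suppose $1/s'>0$ is also a supergradient. Then $U_s$ attains equality in Lemma 1(1) at parameter $s'$, so the two Gaussian memories coincide. For $x\ne x'$, the function $\log(\pi_x/\pi_{x'})$ has gradient $s(x-x')$, which forces $s'=s$. The supergradients form an interval, so $W'(R)=1/s$.

**Part 2.** Part 1 gives $D(U_s)\le\sqrt{2R}/s=\sqrt{2R}\,W'(R)$. If $I(X;M)\le(1-\eta)R$, it also gives $\eta R\le2s\sqrt{2R}\,D(M)$. Rearranging yields $\sqrt{2R}/s\le4D(M)/\eta$. ∎

### C.3 Proof of Proposition 1

Let $C=s\,\mathbb E\Sigma(U_s)\succeq0$. The second inequality of Fact 2 and the concavity of $\log\det$ give $R_s\le\frac12\log\det(I+sC)$.

By (7), $\operatorname{Cov}(X-CU_s)=\Sigma_X-C^2$, so $C^2\preceq\Sigma_X$. The square root is operator monotone, and hence $C\preceq\Sigma_X^{1/2}$. ∎

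### C.4 Proof of Theorem 4

Unit queries control the bias only in $L^1$, so we need a uniform bound on $m_x$. We obtain one by moving the histories slightly. Set
$$L=\sqrt{8\log(K/\epsilon)},\qquad s=\frac{\eta L}{16\epsilon}.$$

**Choosing $\phi$.** Minimize the convex function
$$\Phi(F,\phi)/s+L\,\mathbb E|X-\phi(X)|$$
over $(F,\phi)$. A minimizer exists by (4). Stationarity in $F$ gives the Gaussian memory $U$ of $\phi(X)$.

The gradient of $\Phi/s$ with respect to $\phi(x)$ is $p(x)m_x$. Writing $e_x=x-\phi(x)$, stationarity in $\phi$ therefore gives
$$|m_x|\le L,\qquad e_x=|e_x|\,m_x/L.\tag{8}$$

We also have $|e_x|\le1$. To see this, fix a direction $z$ and let $x$ maximize $\langle z,\phi(x)\rangle$. Lemma 1(2) shows that $\langle z,m_x\rangle\ge0$. By (8), $\langle z,\phi(x)\rangle\le\langle z,x\rangle$. This holds for every $z$, so $\phi(\mathcal X)$ lies in the convex hull of $\mathcal X$, which has diameter at most 1.

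**The rate.** Theorem 2 provides a surrogate $Y$ of width at most $K$ with $\mathbb E|b(Y)|\le\epsilon$. For it,
$$A+\mathbb E\langle e_X,m_X-m_Y\rangle=\mathbb E\langle X,m_X-m_Y\rangle=-\mathbb E\langle b(Y),m_Y\rangle\le L\epsilon .$$
We have $A\ge0$ by Lemma 1(3). By (8),
$$\langle e_X,m_X-m_Y\rangle=|e_X|\big(L-\langle m_X,m_Y\rangle/L\big)\ge0.\tag{9}$$
So each of the two terms is at most $L\epsilon$. Lemma 1(3) and (3) now give
$$R\le\log K+sL\epsilon=\log K+\tfrac\eta2\log(K/\epsilon).$$
In particular $R\le3L^2/16$, and therefore
$$\sqrt{2R}/s\le10\epsilon/\eta.\tag{10}$$

**The displacement.** Let $\mathcal B$ be the event $\langle m_X,m_Y\rangle>L^2/2$. By (9), $\mathbb E[|e_X|;\mathcal B^c]\le2\epsilon$.

For fixed $y$, Jensen's inequality gives
$$\mathbb Ee^{\langle m_X,m_y\rangle/2}\le\mathbb Ee^{\langle U,m_y\rangle/2}\le e^{L^2/8}.$$
By Markov's inequality, $p\{x:\langle m_x,m_y\rangle>L^2/2\}\le e^{-L^2/8}$. The width bound then gives
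$$\Pr(\mathcal B)\le e^{-L^2/8}\sum_y\max_xP(y\mid x)\le\epsilon .$$
Since $|e_x|\le1$, we conclude that
$$\mathbb E|e_X|\le3\epsilon.\tag{11}$$

**The distortion.** Let $Y'$ be a posterior sample given $U$. By Lemma 1(2), its bias at $y$ is
$$-m_y/s+\mathbb E[e_X\mid Y'=y]-e_y.$$
By Fact 1, (10) and (11), the mean norm of this bias is at most $10\epsilon/\eta+6\epsilon\le16\epsilon/\eta$. Equation (1) completes the proof. ∎

## Appendix D. Proofs for Decisions versus Descriptions

### D.1 Proof of Theorem 5

**Part 1.** Given $M$, let $\bar X=\mathbb E[X\mid M]$ and let $Y$ be a posterior sample. Then $b(Y)=\mathbb E[\bar X-Y\mid Y]$, and $(Y,\bar X)$ has the law of $(X,\bar X)$. Theorem 1 and Jensen's inequality give $D(M)^2\le\mathbb E|X-\bar X|^2$. This is the first inequality.

Lemma 2, with $\phi$ the identity and $R_s=R$, gives $D_{\rm desc}(2R)\le\sqrt{2R}\,W'(R)$. Theorem 3 then gives the second inequality.

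**Part 2.** Apply Lemma 2 to the memory of Appendix C.4, and take $\hat X=\mathbb E[\phi(X)\mid U,Z]$. Its rate is at most $2R\le2\log K+\eta\log(K/\epsilon)$. By (10) and (11), its mean error is at most $10\epsilon/\eta+3\epsilon\le13\epsilon/\eta$.

**Sharpness.** Let $X$ be uniform on $\{1,\dots,K^2\}/K^2$, and split the support into $K$ consecutive blocks. In each block, play the action that is optimal at its left end. The loss is at most $1/K$ times the increase of the optimal slope across the block. For a unit query these increases sum to at most 2. Averaging over blocks gives $\epsilon^\star(K)\le2/K^2$. Proposition 1 also gives $D_{\rm dec}(\log K)=O(K^{-2})$.

Now suppose $\mathbb E|X-\hat X|\le\delta$, and round $K^2\hat X$ to an integer. Its difference from $K^2X$ is an integer with mean absolute value at most $K^2\delta+\frac12$. Such an integer has entropy at most $\log(1+K^2\delta)+O(1)$. Any description with error $O(K^{-2})$ therefore needs rate $2\log K-O(1)$. ∎

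### D.2 Proof of Theorem 6

**Part 1.** We randomize how much the history reveals, as in the telescoping proof of the pinning lemma [21].

Let the hidden state $\theta$ be uniform on $[B]^m$. Let $J$ be independent of $\theta$ and uniform on $\{0,\dots,m-1\}$. Split $[B]$ into pairs. Let $S$ contain one symbol from each pair, chosen uniformly subject to $\theta_{J+1}\in S$. The history is $(J,\theta_{\le J},S)$.

Under the resulting belief $X$, the first $J$ symbols are known, the next is uniform on $S$, and the rest are uniform. The belief determines the history. Store $M=(J,\theta_{\le J})$, which takes at most $B^m=K$ values.

Fix a unit query. Let $V_j$ be the optimal expected reward when $\theta_{\le j}$ is known. The memory earns $\frac1m\sum_{j<m}V_j$. Given $J=j$, the history can be simulated from $\theta_{\le j+1}$. So the full history earns at most $\frac1m\sum_{j<m}V_{j+1}$. Since $f_q$ is 1-Lipschitz in total variation,
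$$d_q(M)\le\frac{V_m-V_0}{m}\le\frac1m .$$

Now suppose $\mathbb E\|X-\hat X\|\le1/8$. The set $S$ consists of $B/2$ independent fair bits and is independent of $M$. Given $M$, the distance between two beliefs equals the fraction of these bits on which they differ.

Let $\hat S$ index the belief that is consistent with $M$ and nearest to $\hat X$. By the triangle inequality, its expected fraction of wrong bits is at most $1/4$. With $h_2$ the binary entropy,
$$I(X;\hat X)\ge I(S;\hat X\mid M)\ge I(S;\hat S)\ge\frac B2\big(\log2-h_2(\tfrac14)\big)\ge\frac B{16}.$$
Finally, $B=K^\epsilon$.

**Part 2.** Take the surrogate of Theorem 2, and put $Q(y,x)=\Pr(X=x\mid Y=y)$. Let $Z_0,Z_1,\dots$ be the Markov chain with kernel $Q$ and stationary law $p$. We describe $Z_0$. Summing the biases along the chain gives
$$\mathbb E\big\|\mathbb E[Z_{t+1}\mid Z_0]-Z_0\big\|\le(t+1)\epsilon.\tag{12}$$

*Choosing the number of steps.* Let $I_t=I(Z_0;Z_t)$, so that $I_1\le\log K$ by (3). The Markov property gives $I(Z_1;Z_{t+1}\mid Z_0)=I_t-I_{t+1}$.

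Put $m=\lfloor\delta/(2\epsilon)\rfloor-1$, which is at least $\delta/(4\epsilon)$. By telescoping, some $t\in\{1,\dots,m\}$ satisfies
$$\mathbb E\iota=I_t-I_{t+1}\le\frac{4\epsilon\log K}{\delta},\qquad\text{where }\iota=\log\frac{Q^t(Z_1,Z_{t+1})}{Q^{t+1}(Z_0,Z_{t+1})}.$$

Set $\lambda=1+16\epsilon\delta^{-2}\log K$. The variable $\iota-1+e^{-\iota}$ is nonnegative. Its mean is at most $\mathbb E\iota$, because $\mathbb Ee^{-\iota}\le1$. Markov's inequality gives
$$\Pr(\iota>\lambda)\le\frac{\mathbb E\iota}{\lambda-1}\le\frac\delta4.$$

*The description.* Let $r=\lceil4e^\lambda/\delta^2\rceil$. Given $Z_0$, draw $Z^{(1)},\dots,Z^{(r)}$ independently from $Q(Z_0,\cdot)$. Let $\hat X$ be the mean of the distribution
$$\hat\nu=\frac1r\sum_iQ^t(Z^{(i)},\cdot).$$
Conditional independence gives $I(Z_0;\hat X)\le r\log K$. Also $r\le12\,\delta^{-2}K^{16\epsilon/\delta^2}$, so the rate is as claimed.

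*The error.* We use the soft-covering argument [22]. Condition on $Z_0$, and let $\nu=Q^{t+1}(Z_0,\cdot)$, which is the expectation of $\hat\nu$. Split $Q^t(z,x)$ according to whether it exceeds $e^\lambda\nu(x)$.

At each $x$, the sample average of the lower part has variance at most $e^\lambda\nu(x)^2/r$. This part contributes at most $\frac12\sqrt{e^\lambda/r}\le\delta/4$ to $\mathbb E\,\mathrm{TV}(\hat\nu,\nu)$. The upper part contributes at most its expected mass. After averaging over $Z_0$, that mass is $\Pr(\iota>\lambda)\le\delta/4$.

Since $\operatorname{diam}\mathcal X\le1$, the means of $\hat\nu$ and $\nu$ differ by at most $\delta/2$ in expectation. By (12), the mean of $\nu$ is within $(t+1)\epsilon\le\delta/2$ of $Z_0$ in expectation. Hence $\mathbb E\|Z_0-\hat X\|\le\delta$. ∎

## Appendix E. Scope and Limitations

**What is characterized.** Theorem 3 determines the frontier up to the stated slack in rate and distortion, and we have not optimized its constants. Distortion is averaged over histories and maximized over queries, with the query chosen independently of the realized history. A single known query can need far less memory.

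**What the constructions assume.** The history distribution is known, and the slot encoders use a public random seed. The Gaussian router bounds the entropy of its slot index. A strict bound on the number of slots is provided by the convex program of Theorem 2. We do not study how to learn either encoder from samples, and we report no experiments.
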